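# Every tempering of the posterior misses the threshold in the disassortative block model with at least three communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse disassortative stochastic block model with $q\ge3$ communities. Raising the posterior to a power $\theta\in[0,\infty)$ interpolates between guessing ($\theta=0$), Bayesian sampling ($\theta=1$) and maximum a posteriori inference ($\theta\to\infty$). We prove that only $\theta=1$ attains the information-theoretic threshold. For every $\varepsilon>0$ there is an interval of degrees above the threshold on which, for any fixed $\theta$ with $|\theta-1|\ge\varepsilon$, the colourings that correlate with the ground truth have exponentially small mass. In particular, just above the threshold there are colourings of vanishing loss and vanishing agreement, at every noise level and without any numerical assumption. The proof moves signal between small subtrees of the graph in a way that helps the tempered sampler but destroys information. *MSc: 05C80, 62B10, 82B44.*

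## 1. Introduction

### 1.1. Background and motivation

The statistical threshold of the disassortative stochastic block model, predicted by the cavity method [12], is known rigorously [9, 11]. Above it, a sample from the posterior correlates with the ground truth. Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch [10] asked whether maximising the posterior works equally well. They gave evidence that it does not, and attributed the difference to the entropy that maximisation ignores. We ask how far this phenomenon extends: how accurately must likelihood and entropy be weighed against each other?

Throughout, $q\ge3$ and $\beta\in(0,\infty)$ are fixed. For colours $a,a'\in[q]$ and $b\ge0$ put
$$s(a,a')=q\mathbf 1\{a=a'\}-1,\qquad \lambda(b)=-\frac{1-e^{-b}}{q-1+e^{-b}},\qquad\lambda=\lambda(\beta).$$
The *ground truth* $\sigma^*$ is a uniformly random map from a set $V_n$ of $n$ vertices to $[q]$. Given $\sigma^*$, each pair $vw$ is an edge of $G^*$ independently with probability
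$$p_{vw}=1\wedge \frac dn\bigl(1+\lambda s(\sigma^*_v,\sigma^*_w)\bigr).$$
So the average degree is $d$, and edges within communities are suppressed by a factor $e^{-\beta}$. The *agreement* and the *loss* of a colouring $\sigma:V_n\to[q]$ are
$$\mathfrak a(\sigma)=\frac{-1+\frac qn\max_{\pi\in\mathbb S_q}\sum_{v}\mathbf 1\{\sigma^*_v=\pi(\sigma_v)\}}{q-1},\qquad L(\sigma)=\frac1n\log\frac{\max_{\sigma'}\mathbb P[\sigma^*=\sigma'\mid G^*]}{\mathbb P[\sigma^*=\sigma\mid G^*]}.$$
For $q=3$ this is the setting of [10]. We use the following known results.

**Fact 1.1.** *There is a number $d_{\inf}=d_{\inf}(q,\beta)$ below which no estimator achieves non-vanishing agreement and above which some estimator does* [11]. *Moreover:*

1. *For $d<d_{\inf}$ the graphs $G^*$ and $G(n,d/n)$ are mutually contiguous* [9, Theorem 1.6].
2. *Let $Z(G)=q^{-n}\sum_\sigma\prod_{vw\in E(G)}(1+\lambda s(\sigma_v,\sigma_w))$. For $d>d_{\inf}$ we have $\limsup_n n^{-1}\mathbb E\log Z(G(n,d/n))<0$* [11, Theorem 1.1].
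3. *We have $\frac{2\log(q-1)}{q-1}\lambda^{-2}\le d_{\inf}\le\lambda^{-2}$* ([6, Theorem 1] and [3]).

The upper bound $\lambda^{-2}$ is the Kesten–Stigum threshold. For $q=3$ it equals $d_{\inf}$. This was proved in [15] for small $\beta$ and in the recent preprint [17] for all $\beta$. Our proofs do not use this equality.

### 1.2. Results

For $\theta\in[0,\infty)$ define the *tempered posterior*
$$\mu_\theta(\sigma)\;\propto\;\mathbb P[\sigma^*=\sigma\mid G^*]^\theta\;\propto\;\exp(-\theta nL(\sigma)).$$
We write 'w.h.p.' for 'with probability tending to one as $n\to\infty$', all other parameters being fixed.

**Theorem 1.2.** *Let $q\ge3$ and $\beta,\varepsilon>0$. There exists $\delta>0$ with the following property. For all $d\in[d_{\inf},d_{\inf}+\delta]$, all $\theta\in[0,\infty)$ with $|\theta-1|\ge\varepsilon$ and all $\eta>0$ there is $c>0$ such that w.h.p.*
$$\mu_\theta(\{\sigma:\mathfrak a(\sigma)>\eta\})\le e^{-cn}.$$

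A single $\delta$ serves all these $\theta$, however large. It cannot be chosen independently of $\varepsilon$, because of the following simple converse.

**Proposition 1.3.** *Let $q\ge3$, $\beta>0$ and $d>d_{\inf}$. There exist $\varepsilon,\eta,c>0$ such that for $|\theta-1|\le\varepsilon$ w.h.p. $\mu_\theta(\{\sigma:\mathfrak a(\sigma)\le\eta\})\le e^{-cn}$.*

Thus the set of exponents that succeed contains a neighbourhood of $1$, and it shrinks to $\{1\}$ as $d\downarrow d_{\inf}$. Just above the threshold, the communities appear as the system is cooled and then disappear again. Letting $\theta$ grow, we obtain bad minima of the loss.

**Corollary 1.4.** *Let $q\ge3$ and $\beta>0$. There exists $\delta>0$ such that for all $d\in[d_{\inf},d_{\inf}+\delta]$ w.h.p. some colouring $\sigma$ satisfies*
$$\mathfrak a(\sigma)=o(1)\quad\text{and}\quad L(\sigma)=o(1),\qquad\text{while}\quad L(\sigma^*)=\Omega(1).$$

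The corresponding statement in [10] concerns $q=3$ and assumes properties of a system of differential equations. These are supported numerically up to $d=4.03$, which exceeds the Kesten–Stigum threshold only for $\beta$ larger than about $6$. On the other hand, our $\delta$ is small and not explicit. We make no claim about exact modes ($\theta=\infty$), two communities or the assortative model.

One difference from [10] affects the proofs. Under the uniform prior the non-edges of $G^*$ reward unequal colour classes, so nearly balanced colourings have loss $\Omega(1)$ (Lemma 8.1). The balanced, almost proper colourings considered in [10] therefore minimise the loss asymptotically only among balanced colourings. To treat $L$ itself we have to allow the symmetry between the colours to break.

### 1.3. Further related work

In physics, $\theta=1$ is the Nishimori temperature. For Ising spin glasses, gauge symmetry shows that no other temperature orders at a weaker signal [16]. It is a classical question whether the phase boundary at lower temperatures is vertical [14] or bends back ('re-entrance'). See [8, 22] for cavity calculations on sparse graphs and Pei [18] for recent rigorous results. Theorem 1.2 establishes re-entrance in the disassortative block model with $q\ge3$, at every positive temperature below the Nishimori temperature.

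For block models, Reichardt and Leone [20] studied minimum cuts by the cavity method, and Abbe [1] observed that small components can defeat maximum a posteriori inference with two communities. We are not aware of an earlier rigorous result that separates $d_{\inf}$ from the threshold of $\mu_\theta$ for finite $\theta>1$.

Several of our tools have well-known origins. We obtain a strict inequality between thresholds by comparing derivatives, following Aizenman and Grimmett [5]. Section 4 is a channel comparison in the spirit of [2, 19]. The positivity arguments come from the interpolation method [7, 13], and the spare tokens of Lemma 6.1 from its version for prescribed degrees [21]. Proposition 1.3 is a variant of the planting arguments of [4, 11].

## 2. Proof strategy

For $\theta>0$ the measure $\mu_\theta$ determines the posterior, so tempering loses no information. Instead we exploit that the tempered sampler values different subtrees of the graph in the wrong proportions. We alter the *planted distribution*, strengthening the signal on some subtrees and weakening it on others. The altered model is at least as attractive to the sampler, yet it lies below its own information-theoretic threshold.

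We write $\operatorname{Av}$ for a uniform average; averages over tuples allow repetitions. The kernel $s$ is positive semidefinite, because $s(a,a')=\mathbf s_a\cdot\mathbf s_{a'}$ for $\mathbf s_a=\sqrt q(\mathbf e_a-\mathbf 1/q)$. We often use that entrywise products, denoted by $\circ$, preserve positive semidefiniteness. Let $d_1=d_{\inf}+1$.

### 2.1. Reduction to the Potts antiferromagnet

Let $\rho_\sigma\in\mathbb R^q$ be the vector of colour frequencies of $\sigma$, and put $\gamma=qd|\lambda|$. For $b\ge0$ and $h\in\mathbb R^q$ let
$$\nu_{b,h}(\sigma)\propto\exp\Bigl(-b\sum_{vw\in E(G^*)}\mathbf 1\{\sigma_v=\sigma_w\}+\sum_vh_{\sigma_v}\Bigr),\qquad\omega=1-e^{-b}.$$
Further, let $\mathcal R(\sigma,G)=\mathbb P[G^*=G\mid\sigma^*=\sigma]/\mathbb P[G(n,d/n)=G]$.

**Fact 2.1.** *Uniformly over graphs $G$ with at most $dn$ edges,*
$$\mathcal R(\sigma,G)=\exp\Bigl(\frac{\gamma n}2\bigl(\|\rho_\sigma\|^2-1/q\bigr)+O(1)\Bigr)\prod_{vw\in E(G)}(1+\lambda s(\sigma_v,\sigma_w)).\tag{2.1}$$
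*Hence w.h.p. $\mu_\theta(\sigma)\le O(1)\,\nu_{\theta\beta,\theta\gamma\rho_\sigma}(\sigma)$ for all $\sigma$.*

*Proof.* A non-edge contributes the factor $1-d\lambda s(\sigma_v,\sigma_w)/(n-d)$, and $\sum_{v<w}s(\sigma_v,\sigma_w)=\frac{n^2}2(q\|\rho_\sigma\|^2-1)+O(n)$. This gives (2.1). Note that $1+\lambda s(a,a')=(1-\lambda)e^{-\beta\mathbf 1\{a=a'\}}$. Now bound the normalising constant of $\mu_\theta$ from below by means of $\|\rho_{\sigma'}\|^2\ge2\rho_\sigma\cdot\rho_{\sigma'}-\|\rho_\sigma\|^2$, which is an equality for $\sigma'=\sigma$. ∎

For two colourings $x,\sigma$ of the same set let
$$\chi(x,\sigma)=\operatorname{Av}_{u,v}s(x_u,x_v)\mathbf 1\{\sigma_u=\sigma_v\}.$$
If $x$ is *balanced*, meaning that its classes have equal sizes, then $0\le\chi\le1-1/q$.

**Fact 2.2.** *W.h.p. all $\sigma$ satisfy $\chi(\sigma^*,\sigma)/(q-1)-o(1)\le\mathfrak a(\sigma)\le2\sqrt{\chi(\sigma^*,\sigma)}$.*

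*Proof.* Let $\Delta_{aa'}=\operatorname{Av}_v\mathbf 1\{\sigma^*_v=a,\sigma_v=a'\}-\rho_\sigma(a')/q$. Then $\chi=q\|\Delta\|_F^2$ and $\mathfrak a=\frac q{q-1}\max_\pi\sum_a\Delta_{\pi(a)a}$. The upper bound follows from Cauchy–Schwarz. For the lower bound we may assume that $\sigma^*$ is balanced, at a cost of $o(1)$. Then $(\Delta_{aa'}+1/q)$ is doubly stochastic, so Birkhoff's theorem shows that the maximum is at least $\|\Delta\|_F^2$. ∎

Call a set $\mathcal P\subseteq[0,\infty)\times\mathbb R^q$ *blind* if there is $\delta\in(0,1)$ with the following property. For all $d\in[d_{\inf},d_{\inf}+\delta]$, $(b,h)\in\mathcal P$ and $\eta>0$ there is $c>0$ such that $\nu_{b,h}(\mathfrak a>\eta)\le e^{-cn}$ w.h.p. Finite unions of blind sets are blind.

### 2.2. Clusters

Let $\alpha=(8d_1e^{1+4d_1})^{-1}<10^{-3}$. Choose $U\subseteq V_n$ of size $q\lfloor(1-\alpha)n/q\rfloor$ uniformly and independently of everything else, and let $S=V_n\setminus U$. A *cluster* is either an edge inside $U$, or a component of the graph induced on $S$ together with its edges to $U$. We regard the ends of edges in $U$ as distinct leaves, called *terminals*. The other vertices are *inner*.

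A *shape* $\tau$ is an isomorphism type of tree with $i_\tau$ inner vertices and $k_\tau$ terminal leaves. We fix a representative of each shape and an order on its terminals. The only shape without inner vertices is the single edge $\tau_0$. For $d\le d_1$ put
$$r_\tau(d)=\frac{\alpha^{i_\tau}(1-\alpha)^{k_\tau}d^{\,i_\tau+k_\tau-1}e^{-di_\tau}}{\operatorname{aut}(\tau)}\le\bar r_\tau=\frac{\alpha^{i_\tau}d_1^{\,i_\tau+k_\tau-1}}{\operatorname{aut}(\tau)}.$$
Cayley's formula gives $\sum_{\tau:i_\tau=i}z^{k_\tau}/\operatorname{aut}(\tau)=i^{i-2}e^{iz}/i!$ for $i\ge1$. So our choice of $\alpha$ ensures that
$$\sum_\tau4^{i_\tau+k_\tau}\,\bar r_\tau<\infty.\tag{2.2}$$

A function on $[q]^k$ is *flat* if its average is $1$ and remains $1$ when any single coordinate is fixed. Given colours $y$ of the terminals, let $\psi^*_\tau(y)$ be the average, over the colours of the inner vertices, of the product of $1+\lambda s$ over the edges of $\tau$. This function is flat and at most $2^{k_\tau}$. Each edge factor lies in $[e^{-\beta},e^\beta]$. If $\tau$ has exactly two terminals, at distance $\ell$, then $\psi^*_\tau=1+\lambda^\ell s$.

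A *cluster model* $\mathcal M$ consists of rates $r_\tau\le2\bar r_\tau$ and positive flat *densities* $\psi_\tau$, with $\psi_\tau=\psi_\tau^*$ for all but finitely many $\tau$. It generates a pair $(x,\mathcal C)$ as follows.

- The colouring $x\in[q]^U$ is uniformly random among the balanced ones.
- Given $x$, for each $\tau$ and $\mathbf u\in U^{k_\tau}$ independently, $\mathcal C$ contains $\operatorname{Po}(nr_\tau|U|^{-k_\tau}\psi_\tau(x_{\mathbf u}))$ clusters of shape $\tau$ attached at $\mathbf u$.

The *null model* has the same rates and all densities equal to $1$. The likelihood ratio of $\mathcal C$ with respect to the null model, and the relative entropy, are
$$Z(\mathcal C)=\operatorname{Av}_{y\text{ balanced}}\prod_{(\tau,\mathbf u)\in\mathcal C}\psi_\tau(y_{\mathbf u}),\qquad D(\mathcal M)=\mathbb E\log Z(\mathcal C).$$
We call $\mathcal M$ *quiet* if $D(\mathcal M)=o(n)$. Let $\mathcal M(d)$ be the model with rates $r_\tau(d)$ and densities $\psi^*_\tau$.

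Next we describe the sampler. Given $(b,h)$, let $w_\tau$ be the Potts partition function of $\tau$ as a function of the terminal colours, with the field $h$ acting on inner vertices only. Scale it to have maximum $1$, so that $w_\tau\ge e^{-bk_\tau}$. For $\emptyset\ne A\subseteq[q]^U$ put
$$F_A=\log\sum_{\sigma\in A}\exp\Bigl(\sum_{u\in U}h_{\sigma_u}\Bigr)\prod_{(\tau,\mathbf u)\in\mathcal C}w_\tau(\sigma_{\mathbf u}),\qquad F=F_{[q]^U},\qquad\nu_{\mathcal C}(A)=e^{F_A-F}.$$

**Proposition 2.3.** *Let $0<d\le d_1$ and fix $(b,h)$. We can couple $(\sigma^*,G^*)$ with $\mathcal M(d)$ so that w.h.p. $x$ and $\sigma^*|_U$ differ on $o(n)$ vertices, and the marginal of $\nu_{b,h}$ on $U$ is pointwise within a factor $e^{o(n)}$ of $\nu_{\mathcal C}$. Furthermore, $\mathcal M(d)$ is quiet if $d<d_{\inf}$.*

We prove this in Section 3.

### 2.3. Moving the signal

A *probe* is a shape with at least two terminals, together with a choice of a first and a second terminal. A *shift* $\kappa=(\kappa_\tau)$ assigns real coefficients to finitely many probes. Obtain $\mathcal M(d,t\kappa)$ from $\mathcal M(d)$ by adding, for each probe $\tau$, the function
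$$t\kappa_\tau\,s(y_1,y_2)/r_\tau(d)$$
to the density of its shape. For small $t$ this is a cluster model for all $d\in[d_{\inf},d_1]$. A shift changes neither the null model nor the weights $w_\tau$.

Let $\langle\cdot\rangle$ be the average with respect to a probability measure on balanced colourings $y$ of $U$. Define
$$B_{uv}=\langle s(y_u,y_v)\rangle,\qquad Q=\operatorname{Av}_{u,v}B_{uv}^2,\qquad I(\kappa)=\sum_\tau\kappa_\tau\operatorname{Av}_{\mathbf u}B_{u_1u_2}\log\langle\psi^*_\tau(y_{\mathbf u})\rangle.$$
The following two properties say that a shift destroys information and that it helps the sampler.

- The shift $\kappa$ is *lossy* if there is $c>0$ such that $I(\kappa)\le-cQ$ for all $n$ and all such measures.
- It is *favourable* for $\mathcal P$ if there is $t_0>0$ such that for all $t\in(0,t_0]$, $d\in[d_{\inf},d_1]$ and $(b,h)\in\mathcal P$, uniformly in $x$ and $A$,
$$\mathbb E_{\mathcal M(d,t\kappa)}[F_A\mid x]\ge\mathbb E_{\mathcal M(d)}[F_A\mid x]-o(n).$$

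**Proposition 2.4.** *Let $\kappa$ be lossy. For every small enough $t>0$ there is $\delta>0$ such that for all $d\in[d_{\inf},d_{\inf}+\delta]$ the model $\mathcal M(d,t\kappa)$ is quiet, and remains so when the rate of $\tau_0$ is raised by $\delta$.*

**Proposition 2.5.** *If some lossy shift is favourable for $\mathcal P$, then $\mathcal P$ is blind.*

The proofs are in Sections 4 and 5. To verify lossiness we use a consequence of the mean value theorem: for $B\in[-1,q-1]$ and $0<|z|\le|\lambda|$,
$$\tfrac12B^2\le z^{-1}B\log(1+zB)\le e^\beta B^2.\tag{2.3}$$

### 2.4. Three shifts

Along a path of length $\ell$ the signal decays like $\lambda^\ell$. In zero field, the response of the sampler to that signal is a combination of the sequences $\lambda(b)^{k\ell}$, $k\ge1$, whose coefficients have known signs. If $\lambda$ is not a power of $\lambda(b)$, then three consecutive path lengths suffice to separate the two effects. Accordingly, call $(b,h)$ *resonant* if $h$ is constant and $\lambda=\lambda(b)^k$ for some integer $k\ge1$.

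**Proposition 2.6.** *Every non-resonant point of $[0,\infty)\times\mathbb R^q$ has a neighbourhood for which some lossy shift is favourable.*

A second shift gives uniformity as $\theta\to\infty$. For $\zeta\in(0,1)$, call $(b,h)$ *$\zeta$-polarised* if some colour $a$ satisfies $\zeta b\le h_a-h_{a'}\le b/\zeta$ for all $a'\ne a$.

**Proposition 2.7.** *For every $\zeta\in(0,1)$ there are $b_1>0$ and a lossy shift that is favourable for the set of all $\zeta$-polarised $(b,h)$ with $b\ge b_1$.*

At a resonance with $k>1$ the argument with paths breaks down. Here we use trees with four terminals, along with the fact that the sampler is in a glassy phase.

**Proposition 2.8.** *Every resonant point $(b_0,h_0)$ with $b_0\ne\beta$ has a neighbourhood for which some lossy shift is favourable.*

These three propositions are proved in Sections 6 and 7. Section 8 deduces the main results.

## 3. Proof of Proposition 2.3

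Let $G^\sharp$ be the multigraph with $\operatorname{Po}(p_{vw})$ edges between distinct $v,w$ and $\operatorname{Po}(p_{vv}/2)$ loops at each $v\in U$. We can couple it with $G^*$ so that they differ in $O(1)$ edges in expectation.

Identify each cluster of $G^\sharp$ that is a tree with the representative of its shape, through a uniformly random isomorphism. W.h.p. $\sigma^*$ is balanced on both $U$ and $S$ up to $o(n)$ vertices. Counting embeddings and pairs of embeddings then shows that, for fixed $\tau$ and $y$, the number of clusters of shape $\tau$ whose terminals have planted colours $y$ is w.h.p.
$$nr_\tau(d)q^{-k_\tau}\psi^*_\tau(y)+o(n).$$
The same holds in $\mathcal M(d)$.

Since $p_{vw}\le2d_1/n$ and $2\alpha d_1<1$, the graph $G^\sharp[S]$ is subcritical. Hence the clusters that are not trees, or that have more than $K$ edges, contain at most $\varepsilon_Kn+o(n)$ edges in expectation, where $\varepsilon_K\to0$ as $K\to\infty$. By (2.2) this is also true in $\mathcal M(d)$.

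In both models, given the planted colouring, the shapes and the planted colours of the terminals, the terminals are independent and uniform in their colour classes. Obtain $x$ from $\sigma^*|_U$ by recolouring a minimal, randomly chosen set of vertices. Then $x$ is uniform among the balanced colourings, and w.h.p. the uniform distributions on corresponding classes of $x$ and $\sigma^*|_U$ have total variation distance $o(1)$. So we can match the clusters of the two models in such a way that w.h.p. they coincide, apart from clusters with $o(n)$ edges in total. Each edge affects a Potts weight by a factor of at most $e^b$. This proves the first assertion.

Define $Z_U(G)$ like $Z(G)$, but averaging only over colourings that are balanced on $U$. The same coupling gives $\log Z(\mathcal C)=\log Z_U(G^*)+o(n)$ w.h.p. Because $s$ is positive semidefinite, $\sum_{v<w}s(\sigma_v,\sigma_w)\ge-qn/2$. As $\lambda<0$, we get
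$$\mathbb EZ_U(G(n,d/n))\le\max_\sigma\exp\Bigl(\frac{d\lambda}n\sum_{v<w}s(\sigma_v,\sigma_w)\Bigr)=O(1).$$
If $d<d_{\inf}$, then Markov's inequality and Fact 1.1(1) show that $Z_U(G^*)\le n$ w.h.p. Thus $\log Z(\mathcal C)\le o(n)$ w.h.p. Finally, $|\log Z(\mathcal C)|$ is at most $\beta$ times the number of edges of $\mathcal C$, whose second moment is $O(n^2)$. Hence $D(\mathcal M(d))=o(n)$. ∎

## 4. Proof of Proposition 2.4

We use the following standard formula here and later. If $\mathcal C$ is a Poisson process on a countable set whose intensity $\mathfrak m_t$ is affine in $t$, then
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(\mathcal C)=\sum_{\mathfrak c}\dot{\mathfrak m}_t(\mathfrak c)\,\mathbb E[f(\mathcal C+\mathfrak c)-f(\mathcal C)].\tag{4.1}$$
When infinitely many shapes are involved, our increments are $O(i_\tau+k_\tau)$, so (2.2) justifies the differentiation.

Fix a measure $\langle\cdot\rangle$ on balanced colourings. Let $\|\cdot\|_2$ refer to the uniform probability measure on $[q]^k$.

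**Lemma 4.1.** *If $\psi:[q]^k\to\mathbb C$ is flat, then $\operatorname{Av}_{\mathbf u}|\langle\psi(y_{\mathbf u})\rangle-1|^2\le\|\psi-1\|_2^2\,Q$.*

*Proof.* Draw independent samples $y^1,y^2$ and let $R_{aa'}=q\operatorname{Av}_u\mathbf 1\{y^1_u=a,y^2_u=a'\}$. This matrix is doubly stochastic. Let $R_0$ be its restriction to the vectors with sum zero. Then $\|R_0\|\le1$ and $\langle\|R_0\|_F^2\rangle=\langle\|R\|_F^2-1\rangle=Q$.

With $f=\psi-1$, the left-hand side equals $\langle(f,R^{\otimes k}f)\rangle$. Decompose $f=\sum_{T\subseteq[k]}f_T$ orthogonally, where $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Flatness means that $f_T=0$ for $|T|\le1$. The operator $R^{\otimes k}$ preserves this decomposition. On a component with $|T|\ge2$ its norm is $\|R_0\|^{|T|}\le\|R_0\|_F^2$. ∎

Let $\Lambda(z)=z\log z$, and for a density $\psi$ let $J(\psi)=\operatorname{Av}_{\mathbf u}\Lambda(\langle\psi(y_{\mathbf u})\rangle)$. By balancedness, $\operatorname{Av}_{\mathbf u}\langle\psi\rangle=1$. Jensen's inequality, the bound $\Lambda(z)\le(z-1)+(z-1)^2$ and Lemma 4.1 give
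$$0\le J(\psi)\le\|\psi\|_\infty Q.\tag{4.2}$$

*Proof of Proposition 2.4.* Let $\psi_\tau$ be the densities of $\mathcal M(d,t\kappa)$. Only finitely many differ from $\psi^*_\tau$, and for small $t$ these are bounded away from zero. Since $\operatorname{Av}_{u,v}B_{uv}=0$, Taylor's formula and lossiness yield
$$\sum_\tau r_\tau(d)\bigl(J(\psi_\tau)-J(\psi^*_\tau)\bigr)=tI(\kappa)+O(t^2)Q\le-ctQ/2$$
for small $t$, uniformly in $d\in[d_{\inf},d_1]$ and in the measure.

Let $\mathcal M_1$ be $\mathcal M(d,t\kappa)$ with the rate of $\tau_0$ raised by $\delta$, and let $\mathcal M_0=\mathcal M(d_{\inf}-\delta)$. Write $r^1,r^0$ for their rates. By (4.2),
$$\sum_\tau r^1_\tau J(\psi_\tau)-\sum_\tau r^0_\tau J(\psi^*_\tau)\le\Bigl(-\frac{ct}2+2\delta+\sum_\tau2^{k_\tau}|r_\tau(d)-r_\tau(d_{\inf}-\delta)|\Bigr)Q.\tag{4.3}$$
By (2.2) and dominated convergence we can choose $\delta>0$ so that the bracket is negative for all $d\in[d_{\inf},d_{\inf}+\delta]$.

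For $z\in[0,1]$, generate clusters from $\mathcal M_0$ at rates $(1-z)r^0$ and from $\mathcal M_1$ at rates $zr^1$, using the same $x$ and recording the origin of each cluster. Let $D(z)$ be the relative entropy to the corresponding null model, and let $\langle\cdot\rangle$ be the posterior of $x$.

A new cluster with density $\psi$ at $\mathbf u$ adds $\log\langle\psi(y_{\mathbf u})\rangle$ to $\log Z$. Its intensity is proportional to $\psi(x_{\mathbf u})$, whose conditional mean given the existing clusters is $\langle\psi(y_{\mathbf u})\rangle$. So by (4.1), $D'(z)/n$ is the expectation of the left-hand side of (4.3). Therefore $D(\mathcal M_1)\le D(\mathcal M_0)=o(n)$, by Proposition 2.3. Randomly deleting edges cannot increase relative entropy, so $\mathcal M(d,t\kappa)$ is quiet as well. ∎

## 5. Proof of Proposition 2.5

Fix a balanced $x$, and now let $\langle\cdot\rangle$ refer to an arbitrary probability measure on $[q]^U$. Put
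$$\Phi(w)=\operatorname{Av}_{\mathbf u}s(x_{u_1},x_{u_2})\log\langle w(\sigma_{\mathbf u})\rangle.$$
Rescaling $w$ does not change $\Phi(w)$. If the measure is $\nu_{\mathcal C}(\,\cdot\mid A)$, then (4.1) gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{\mathcal M(d,t\kappa)}[F_A\mid x]=n\sum_\tau\kappa_\tau\,\mathbb E[\Phi(w_\tau)\mid x].\tag{5.1}$$
For the single edge we have $w_{\tau_0}(a,a')=1-\omega\mathbf 1\{a=a'\}$, and hence
$$\mathcal N:=-\Phi(w_{\tau_0})=\sum_{m\ge1}\frac{\omega^m}m\operatorname{Av}_{u,v}s(x_u,x_v)\langle\mathbf 1\{\sigma_u=\sigma_v\}\rangle^m\ge0.\tag{5.2}$$
Indeed, each term is the average of a positive semidefinite kernel.

**Lemma 5.1.** *For fixed $(b,h)$ there is $C>0$ such that in every cluster model and every null model, given $x$,*
$$\log\mathbb Ee^{z(F_A-\mathbb EF_A)}\le Cnz^2\qquad(|z|\le1/C).$$
*If the model is quiet, then $\mathbb EF$ differs from its value $\mathbb E_0F$ in the null model by $o(n)$.*

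*Proof.* Split $\mathcal C$ into $n$ independent, identically distributed Poisson layers, and let $K_i$ be the number of terminals in layer $i$. By (2.2), $\mathbb E2^{K_i}$ is bounded by a constant. Deleting layer $i$ changes $F_A$ by at most $bK_i$. So the increments of the Doob martingale are bounded by $b(K_i+\mathbb EK_i)$, which proves the first assertion.

The entropy inequality now gives $z(\mathbb EF-\mathbb E_0F)\le D(\mathcal M)+Cnz^2$. Let $z$ tend to zero slowly from either side. ∎

**Lemma 5.2.** *Let $\mathcal M$ be a cluster model in which $\tau_0$ has density $1+\tilde\lambda s$ with $\tilde\lambda<0$. Suppose that raising the rate of $\tau_0$ by some $\delta>0$ gives a quiet model. Then for every $\eta>0$ there is $c>0$ such that $\nu_{\mathcal C}(\chi(x,\cdot)>\eta)\le e^{-2cn}$ w.h.p. under $\mathcal M$.*

*Proof.* Draw $(x,\mathcal C)$ from $\mathcal M$ and $\sigma$ from $\nu_{\mathcal C}$. Independently given $x$, draw additional edges at rate $\delta$. The number $X$ of these edges that are monochromatic under $\sigma$ is conditionally Poisson with mean $\delta n(\|\rho_\sigma\|^2+\tilde\lambda\chi(x,\sigma))$. In the null model the mean is $\delta n\|\rho_\sigma\|^2$. Consider the event
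$$\mathcal B=\{X\le\delta n(\|\rho_\sigma\|^2+\tilde\lambda\eta/2)\}.$$
Its null probability is at most $e^{-4cn}$ for some $c>0$. In the planted model it has conditional probability $1-o(1)$ whenever $\chi(x,\sigma)>\eta$.

Let $Z$ be the likelihood ratio of $\mathcal C$ together with the additional edges. Adjoining $\sigma$ does not change this ratio, so $\mathbb P[\mathcal B,\,Z\le e^{cn}]\le e^{-3cn}$. Quietness implies $\mathbb E(\log Z)_+=o(n)$, so $Z\le e^{cn}$ w.h.p. Hence the event
$$\mathcal E=\bigl\{\mathbb P[Z\le e^{cn}\mid x,\mathcal C]\ge3/4\bigr\}$$
occurs w.h.p. Given $(x,\mathcal C)$, the variables $Z$ and $\sigma$ are independent. Thus
$$\mathbb E[\mathbf 1_{\mathcal E}\,\nu_{\mathcal C}(\chi>\eta)]\le2\,\mathbb P[\mathcal B,\,Z\le e^{cn}]\le2e^{-3cn},$$
and Markov's inequality completes the proof. ∎

*Proof of Proposition 2.5.* Let $\kappa^+$ be lossy and favourable for $\mathcal P$. Let $\kappa^-$ be the shift with the single coefficient $\kappa^-_{\tau_0}=1$. It is lossy by (2.3), and it does not increase $\mathbb EF$ by (5.1) and (5.2). Choose a small $t$, and then $\delta$ such that Proposition 2.4 applies to both shifts.

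Fix $d\in[d_{\inf},d_{\inf}+\delta]$, $(b,h)\in\mathcal P$ and $\eta>0$. Write $\mathbb E_\pm$ for expectation in $\mathcal M(d,t\kappa^\pm)$ and $\mathbb E$ for expectation in $\mathcal M(d)$. Let $A=\{\sigma:\chi(x,\sigma)>\eta\}$, which we may assume is non-empty. By symmetry, the conditional means of $F_A$ and $F$ do not depend on $x$. We have
$$\mathbb EF_A\le\mathbb E_+F_A+o(n)\le\mathbb E_+F-2cn+o(n)=\mathbb E_-F-2cn+o(n)\le\mathbb EF-2cn+o(n).$$
The first step holds because $\kappa^+$ is favourable, and the second follows from Lemmas 5.1 and 5.2. The third holds because both shifted models are quiet and share a null model. The last is the property of $\kappa^-$ noted above.

Lemma 5.1 and Proposition 2.3 now show that w.h.p.
$$\nu_{b,h}\bigl(\chi(\sigma^*|_U,\sigma|_U)>2\eta\bigr)\le e^{-cn}.\tag{5.3}$$
It remains to remove the restriction to $U$. W.h.p. $(\sigma^*,G^*)$ is such that (5.3) holds for at least three quarters of the choices of $U$. If $\chi(\sigma^*,\sigma)>3\eta$, then $\chi(\sigma^*|_U,\sigma|_U)>2\eta$ for all but an $o(1)$ fraction of the choices, uniformly in $\sigma$. Averaging over $U$ gives $\nu_{b,h}(\chi(\sigma^*,\sigma)>3\eta)\le2e^{-cn}$. Since $\eta$ is arbitrary, Fact 2.2 shows that $\mathcal P$ is blind. ∎

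## 6. Proofs of Propositions 2.6 and 2.7

In a non-constant field, a cluster biases each of its terminals in addition to coupling them. The next lemma lets us ignore a bias that all probes share.

**Lemma 6.1.** *Let $\kappa$ be supported on probes with exactly two terminals. Suppose that for each $(b,h)\in\mathcal P$ there are positive functions $\varphi$ and $\tilde w_\tau$ such that $w_\tau(a,a')\propto\varphi(a)\varphi(a')\tilde w_\tau(a,a')$ for all these probes. Suppose further that for every measure on $[q]^U$ the matrix*
$$K_{uv}=\sum_\tau\kappa_\tau\log\langle\tilde w_\tau(\sigma_u,\sigma_v)\rangle\qquad(u,v\in U)$$
*has a non-negative quadratic form. Then $\kappa$ is favourable for $\mathcal P$.*

*Proof.* Fix $x$ and let $r$ be the total rate of the shapes in the support of $\kappa$. For each colour $a$, place $\lceil2rn/q+n^{2/3}\rceil$ tokens on independent uniform vertices of $x^{-1}(a)$.

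Generate the clusters of these shapes in two stages. First draw their number for each shape and each pair $(a,a')$ of planted terminal colours; it is Poisson with mean $nr_\tau\psi_\tau(a,a')/q^2$. Then attach the terminals to distinct, uniformly random tokens of the right colours. Unless the tokens run out, this yields the correct distribution.

By flatness the expected demand for each colour is $2rn/q$, whatever the value of $t$. So with probability $1-\exp(-\Omega(n^{1/3}))$, between $n^{2/3}/2$ and $2n^{2/3}$ tokens of each colour remain unused.

Define $\tilde F_A$ like $F_A$, but with an extra factor $\varphi(\sigma_u)$ for each unused token at $u$. Set $\tilde F_A=0$ if the tokens run out. Then $\mathbb E\tilde F_A=\mathbb EF_A+O(n^{2/3})$. Adding a cluster consumes two tokens, and so multiplies the weights by a constant times $\tilde w_\tau$.

Apply (4.1) to the Poisson numbers of the first stage. The constants cancel because $\sum_{a,a'}s(a,a')=0$. Allowing the two new tokens to coincide changes the expected increment by $O(n^{-2/3})$. Let $\pi_a$ be the empirical distribution on $U$ of the unused tokens of colour $a$, and let $\bar\pi=\operatorname{Av}_a\pi_a$. Then
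$$\frac{\mathrm d}{\mathrm dt}\mathbb E\tilde F_A=\frac n{q^2}\,\mathbb E\sum_{a,a'}s(a,a')\,\pi_a^{\mathsf T}K\pi_{a'}+o(n)=\frac nq\,\mathbb E\sum_a(\pi_a-\bar\pi)^{\mathsf T}K(\pi_a-\bar\pi)+o(n).$$
The last sum is non-negative, and the error is uniform in $t$. ∎

*Proof of Proposition 2.6.* Let $\tau_{\ell,j}$ be a path of length $\ell$ between two terminals, with $j$ inner leaves attached to each interior vertex of the path. Put
$$W=\mathbf 1\mathbf 1^{\mathsf T}-\omega\,\mathrm{id},\qquad Y=\operatorname{diag}\bigl(e^{h_a}(We^h)_a^j\bigr)_{a\in[q]},\qquad T=Y^{1/2}WY^{1/2}.$$
Then $w_{\tau_{\ell,j}}\propto Y^{-1/2}T^\ell Y^{-1/2}$. The matrix $T$ has positive entries and, like $W$, exactly one positive eigenvalue. So its eigenvalues are $\|T\|$ and $\xi_2\|T\|,\dots,\xi_q\|T\|$, where $-1<\xi_i\le0$.

Take corresponding orthonormal eigenvectors $g_1>0,g_2,\dots,g_q$. With $\varphi=Y^{-1/2}g_1$ and $f_i=g_i/g_1$ we obtain the factorisation required by Lemma 6.1, where
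$$\tilde w_{\tau_{\ell,j}}(a,a')=1+\sum_{i=2}^q\xi_i^\ell f_i(a)f_i(a').\tag{6.1}$$
Let $\Sigma_j(b,h)$ be the set of all products of one or more of the $\xi_i$, with repetitions allowed.

*Step 1: at a non-resonant point we can choose $j$ with $\lambda\notin\Sigma_j$.* If $b=0$, then all $\xi_i$ vanish. If $h$ is constant, then all $\xi_i$ equal $\lambda(b)$. In both cases $j=0$ works.

Otherwise, let $H\subsetneq[q]$ be the set where $h$ is minimal. It is also the set where $We^h$ is maximal. Scale $Y$ to equal $1$ on $H$, so that its other entries tend to $0$ as $j\to\infty$. The vectors supported on $H$ with sum zero give the eigenvalue $-\omega$ of $T$, with multiplicity $|H|-1$. By Perron–Frobenius, $\|T\|$ tends to $|H|-\omega$ strictly from above. The remaining eigenvalues tend to $0$.

So for large $j$, the relation $\lambda\in\Sigma_j$ requires $|H|\ge2$ and $\omega/\|T\|\in\{|\lambda|^{1/k}:k\ge1\}$. The latter set accumulates only at $1$, whereas $\omega/\|T\|$ tends to $\omega/(|H|-\omega)<1$ without attaining this value. Hence $\lambda\notin\Sigma_j$ for large $j$.

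*Step 2: the shift.* Fix such a $j$. The $\xi_i$ are continuous in $(b,h)$, and long products of them are small. Hence there are a compact neighbourhood $\mathcal P$ of our point and $\varepsilon_0\in(0,1)$ such that $\operatorname{dist}(\lambda,\Sigma_j)\ge\varepsilon_0$ on $\mathcal P$. For a large odd $\ell$ define
$$p(z)=z^\ell\bigl(\varepsilon_0^2-(z-\lambda)^2\bigr)=\kappa_\ell z^\ell+\kappa_{\ell+1}z^{\ell+1}+\kappa_{\ell+2}z^{\ell+2}.$$
Let $\kappa$ assign these three coefficients to $\tau_{\ell,j}$, $\tau_{\ell+1,j}$ and $\tau_{\ell+2,j}$.

For large $\ell$ we have $\sum_i|\xi_i|^\ell\|f_i\|_\infty^2\le1/2$ on $\mathcal P$, so we may expand the logarithm of the average of (6.1). With the positive semidefinite matrices $C^{(i)}_{uv}=\langle f_i(\sigma_u)f_i(\sigma_v)\rangle$ we get
$$K=\sum_{m\ge1}\frac{(-1)^{m+1}}m\sum_{i_1,\dots,i_m}p(\xi_{i_1}\cdots\xi_{i_m})\;C^{(i_1)}\circ\dots\circ C^{(i_m)}.$$
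A product $z$ of $m$ of the $\xi_i$ satisfies $(-1)^mz\ge0$ and $|z-\lambda|\ge\varepsilon_0$. Since $\ell$ is odd, $(-1)^{m+1}p(z)\ge0$. So $K$ is positive semidefinite, and $\kappa$ is favourable by Lemma 6.1.

On the other hand, $p(\lambda)=-\varepsilon_0^2|\lambda|^\ell$, while $|p(\lambda^m)|\le|\lambda|^{\ell m}$ because $|\lambda|<1/2$. Therefore
$$I(\kappa)=\sum_{m\ge1}\frac{(-1)^{m+1}}mp(\lambda^m)\operatorname{Av}_{u,v}B_{uv}^{m+1}\le\Bigl(-\varepsilon_0^2|\lambda|^\ell+\sum_{m\ge2}|\lambda|^{\ell m}q^{m-1}\Bigr)Q.$$
The bracket is negative for large $\ell$, so $\kappa$ is lossy. ∎

*Proof of Proposition 2.7.* Fix an integer $j>(1+1/\zeta)/\zeta$. A *broom* is a path consisting of a terminal, a *neck* and a *centre*, with $j$ inner leaves attached to the centre. From two brooms we form two shapes.

- The shape $\tau_1$ joins the two necks by an edge. Its terminals are at distance $3$.
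- The shape $\tau_2$ joins an inner leaf of the first broom to the centre of the second. Its terminals are at distance $6$.

Let $\varepsilon_0=\lambda^6e^{-\beta}/4$, and set $\kappa_{\tau_1}=-\varepsilon_0$ and $\kappa_{\tau_2}=-1$. By (2.3), $I(\kappa)\le(\varepsilon_0e^\beta-\lambda^6/2)Q$, so $\kappa$ is lossy.

Let $\varphi(a)$ be the partition function of one broom whose terminal has colour $a$, and let $P(a,\cdot)$ be the resulting distribution of the colour of its neck. Consider two separate brooms whose necks have colours $a,a'$, and let $E(a,a')$ be the probability that the two vertices joined in $\tau_2$ have the same colour. Then we have the factorisation of Lemma 6.1 with
$$\tilde w_{\tau_1}(a,a')=1-\omega(PP^{\mathsf T})(a,a'),\qquad\tilde w_{\tau_2}(a,a')=1-\omega(PEP^{\mathsf T})(a,a').$$
For $g\in\mathbb R^U$ and independent samples $\sigma^1,\sigma^2,\dots$ put $V_m=\sum_ug_u\,P(\sigma^1_u,\cdot)\otimes\dots\otimes P(\sigma^m_u,\cdot)$. Expanding the logarithms gives
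$$g^{\mathsf T}Kg=\sum_{m\ge1}\frac{\omega^m}m\bigl\langle\varepsilon_0\|V_m\|^2+V_m^{\mathsf T}E^{\otimes m}V_m\bigr\rangle.$$
This is non-negative if $\|E\|\le\varepsilon_0$. So it suffices to show that $E\to0$ as $b\to\infty$, uniformly over $\zeta$-polarised $(b,h)$.

Suppose that colour $1$ has the largest field. Then $(We^h)_1\le qe^{h_1-\zeta b}$ and $(We^h)_2\ge e^{h_1}$. Whatever the colour of the neck, the centre has colour $1$ with probability at most
$$e^{b+h_1-h_2}\bigl((We^h)_1/(We^h)_2\bigr)^j\le q^j\exp\bigl(b(1+1/\zeta-j\zeta)\bigr),$$
which tends to $0$. If the centre does not have colour $1$, then a given leaf has colour $1$ with probability at least $1-qe^{-\zeta b}$. Hence $E\to0$. ∎

## 7. Proof of Proposition 2.8

Here $h_0$ is constant and $\lambda=\lambda_0^k$, where $\lambda_0=\lambda(b_0)$. Both $\lambda$ and $\lambda_0$ are negative and $b_0\ne\beta$, so $k\ge3$ is odd. Since $|\lambda_0|<1/(q-1)$, we have $|\lambda_0|>(q-1)^2|\lambda|$. We work in a compact neighbourhood of $(b_0,h_0)$ on which
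$$|\lambda(b)|\ge(q-1)^2|\lambda|\qquad\text{and}\qquad\omega\ge\omega_0:=(1-e^{-b_0})/2.\tag{7.1}$$
For a balanced $x$ and a measure on $[q]^U$ put
$$C_{uv}=\langle s(\sigma_u,\sigma_v)\rangle,\qquad\Gamma=\operatorname{Av}_{u,v}C_{uv}^2,$$
$$M=\operatorname{Av}_{u,v}s(x_u,x_v)C_{uv}^k=\bigl\langle\|\operatorname{Av}_u\mathbf s_{x_u}\otimes\mathbf s_{\sigma^1_u}\otimes\dots\otimes\mathbf s_{\sigma^k_u}\|^2\bigr\rangle.$$
Our shift will cost the sampler a multiple of $M$ and repay it a large multiple of $M\Gamma$. The first lemma shows that this is enough.

**Lemma 7.1.** *There is $c_1>0$, depending only on $q,\beta$ and the neighbourhood, such that the following holds. Consider a cluster model with rates $r_\tau(d)$, $d\in[d_{\inf},d_1]$, in which $\tau_0$ has density $1+\tilde\lambda s$ with $1.1\lambda\le\tilde\lambda\le\lambda$. Then, given $x$ and for the measure $\nu_{\mathcal C}(\,\cdot\mid A)$,*
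$$\mathbb E[M\Gamma]\ge c_1\mathbb E[M]-o(1),$$
*uniformly in the model, $x$ and $A$.*

*Proof.* In this proof an *edge* is a cluster of shape $\tau_0$. W.h.p. there are $rn+o(n)$ edges, where by Fact 1.1(3)
$$r=\frac{(1-\alpha)^2d}2\ge\frac{0.99\log(q-1)}{(q-1)\lambda^2}.$$
Write $\mathsf p(z)=(1+(q-1)z)/q$ and $z_1=((q-1)^2-0.1)\lambda$. For a fixed $\sigma\in[q]^U$, the number of monochromatic edges is Poisson with mean $rn(\|\rho_\sigma\|^2+\tilde\lambda\chi(x,\sigma))\ge rn\,\mathsf p(\tilde\lambda)$. We have $\tilde\lambda-z_1\ge0.7(q-1)^2|\lambda|$ and $\mathsf p(\tilde\lambda)\le1/q$. So the probability that this number is at most $rn\,\mathsf p(z_1)$ is bounded by
$$\exp\Bigl(-\frac{rn(\mathsf p(\tilde\lambda)-\mathsf p(z_1))^2}{2\mathsf p(\tilde\lambda)}\Bigr)\le\exp\Bigl(-0.24\,n\,\frac{(q-1)^5}q\log(q-1)\Bigr)\le(q-1)^{-2n}=o(q^{-n}).$$
Hence w.h.p. *every* $\sigma$ has at least $rn\,\mathsf p(z_1)$ monochromatic edges.

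Let $g=s/(1+\lambda(b)s)$. The average of $g(\sigma_u,\sigma_v)$ over the edges is an increasing affine function of the fraction of monochromatic edges, and it vanishes when that fraction is $\mathsf p(\lambda(b))$. By (7.1), $z_1-\lambda(b)\ge0.1|\lambda|$. So there is a constant $c_2>0$ such that w.h.p. $\sum_{uv}g(\sigma_u,\sigma_v)\ge c_2rn$ for all $\sigma$, the sum being over the edges. As $M$ is non-negative and bounded,
$$\mathbb E\Bigl[M\sum_{uv}\langle g(\sigma_u,\sigma_v)\rangle\Bigr]\ge c_2rn\,\mathbb E[M]-o(n).$$

By the Mecke formula for Poisson processes, the left-hand side equals
$$rn\,\mathbb E\operatorname{Av}_{u,v}(1+\tilde\lambda s(x_u,x_v))\,M^{+}\langle g(\sigma_u,\sigma_v)\rangle^{+},$$
where $+$ indicates that the edge $uv$ has been added to $\mathcal C$. Adding an edge increases the probability of any colouring by a factor of at most $e^b$. Since $M$ is the average of a non-negative function of $k$ samples, $M^+\le e^{bk}M$. Moreover,
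$$|\langle g(\sigma_u,\sigma_v)\rangle^+|=\frac{|C_{uv}|}{1+\lambda(b)C_{uv}}\le e^b|C_{uv}|.$$
Thus $c_2\mathbb E[M]-o(1)\le2e^{b(k+1)}\mathbb E[M\sqrt\Gamma]$. Finally, use $\sqrt\Gamma\le z+\Gamma/(4z)$ with a small constant $z>0$. ∎

The second lemma shows that the single edge dominates all error terms. Recall $\mathcal N$ from (5.2).

**Lemma 7.2.** *If $f:[q]^4\to\mathbb C$ satisfies $\|f\|_\infty\le\omega_0/q$, then $|\Phi(1+f)|\le\mathcal N$.*

*Proof.* Expand the logarithm and express $\langle f\rangle^m$ through $m$ independent samples. Fix these samples and the last two terminals $u',v'$. Each of the $q\times q$ matrices $X_l=f(\cdot,\cdot,\sigma^l_{u'},\sigma^l_{v'})$ has operator norm at most $\omega$. With $V=\operatorname{Av}_u\mathbf s_{x_u}\otimes\mathbf e_{\sigma^1_u}\otimes\dots\otimes\mathbf e_{\sigma^m_u}$ we have
$$\Bigl|\operatorname{Av}_{u,v}s(x_u,x_v)\prod_{l\le m}X_l(\sigma^l_u,\sigma^l_v)\Bigr|=|V^{\mathsf T}(\mathrm{id}\otimes X_1\otimes\dots\otimes X_m)V|\le\omega^m\|V\|^2.$$
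Since $\langle\|V\|^2\rangle=\operatorname{Av}_{u,v}s(x_u,x_v)\langle\mathbf 1\{\sigma_u=\sigma_v\}\rangle^m$, the assertion follows from (5.2). ∎

We use probes shaped like the letter H. Terminals $u,u'$ are joined to one branch vertex by paths of lengths $\ell_1,\ell_2$. Terminals $v,v'$ are joined to another by paths of lengths $\ell_3,\ell_4$. The two branch vertices are joined by a path of length $\ell_5$. The first and second terminals are $u$ and $v$. For $z\in\mathbb C^5$ define the flat function
$$\Psi_z=\operatorname{Av}_{a,a'}(1+z_1s(\sigma_u,a))(1+z_2s(\sigma_{u'},a))(1+z_3s(\sigma_v,a'))(1+z_4s(\sigma_{v'},a'))(1+z_5s(a,a')).$$
If $z_i=\lambda_0^{\ell_i}$ for all $i$, then $w_\tau\propto\Psi_z$ at $(b_0,h_0)$, while $\psi^*_\tau=\Psi_{z^k}$. Here $z^k$ is the coordinatewise power.

Fix a closed polydisc $\mathbb D$ about $0$, of radius less than one, on which $\|\Psi_z-1\|_\infty\le\omega_0/(2q)$. On $\mathbb D$ consider the holomorphic functions
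$$\mathcal G(z)=\Phi(\Psi_z),\qquad\mathcal I(z)=\operatorname{Av}_{u,v,u',v'}B_{uv}\log\langle\Psi_{z^k}\rangle.$$
In $\mathcal G$ the measure is arbitrary, while in $\mathcal I$ it is any measure on balanced colourings. Lemma 7.2 gives $|\mathcal G|\le\mathcal N$. Lemma 4.1, Cauchy–Schwarz and the bound $|\log z'|\le2|z'-1|$ for $|z'-1|\le1/2$ give $|\mathcal I|\le Q$. Write $[\mathsf m]f$ for the Taylor coefficient of a monomial $\mathsf m$ in $f$.

**Lemma 7.3.** *Let $\mathsf m_1=(z_1z_3z_5)^k$ and $\mathsf m_2=z_1^kz_2^2z_3^kz_4^2z_5^{k+2}$. Then*
$$[\mathsf m_1]\mathcal G=M/k,\qquad[\mathsf m_2]\mathcal G\ge M\Gamma,\qquad[\mathsf m_1]\mathcal I=Q,\qquad[\mathsf m_2]\mathcal I=0.$$

*Proof.* Define the *excess* of a monomial as its total degree in $z_1,\dots,z_4$ minus twice its degree in $z_5$. We have $\operatorname{Av}_as(a,a')=0$ and $\operatorname{Av}_as(a',a)s(a,a'')=s(a',a'')$. So all monomials of $\langle\Psi_z\rangle$ have non-negative excess, and those of excess zero sum to
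$$1+z_5\bigl(z_1z_3C_{uv}+z_1z_4C_{uv'}+z_2z_3C_{u'v}+z_2z_4C_{u'v'}\bigr).$$
Both $\mathsf m_1$ and $\mathsf m_2$ have excess zero, so only this expression contributes to their coefficients in the logarithm. As $k$ is odd, $[\mathsf m_1]\mathcal G=M/k$ and
$$[\mathsf m_2]\mathcal G=\sum_{i=0}^2\frac{(k+1)!}{(k-i)!\,i!^2\,(2-i)!}\operatorname{Av}_{u,v}\Bigl[s(x_u,x_v)C_{uv}^{k-i}\operatorname{Av}_{u',v'}C_{uv'}^iC_{v'u'}^{2-i}C_{u'v}^i\Bigr].$$
The inner average is a positive multiple of the $(u,v)$ entry of the matrix product $C^{\circ i}C^{\circ(2-i)}C^{\circ i}$, which is positive semidefinite. So all three terms are non-negative. The term $i=0$ equals $\frac{k+1}2M\Gamma$.

Finally, $\mathcal I$ is a power series in $z_1^k,\dots,z_5^k$. The same expansion gives $[\mathsf m_1]\mathcal I=\operatorname{Av}B_{uv}^2=Q$. Since $k$ does not divide $2$, we have $[\mathsf m_2]\mathcal I=0$. ∎

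*Proof of Proposition 2.8.* Put $K_1=e^\beta+1$ and $K_2=K_1/(kc_1)$. Define the linear functional $\mathcal Lf=-K_1[\mathsf m_1]f+K_2[\mathsf m_2]f$.

We first approximate $\mathcal L$ by evaluations at points that correspond to probes. To extract the coefficient of $\prod_iz_i^{m_i}$, take in each variable $z_i$ the divided difference at the nodes $\lambda_0^\ell,\dots,\lambda_0^{\ell+m_i}$. For large $\ell$, Cauchy's formula expresses the result as the integral of $f$ against $\prod_i\prod_{l=0}^{m_i}(z_i-\lambda_0^{\ell+l})^{-1}$ over the distinguished boundary of $\mathbb D$. As $\ell\to\infty$ this kernel tends uniformly to $\prod_iz_i^{-m_i-1}$. Hence there are finitely many H-shaped probes $\tau$, with associated points $z^\tau\in\mathbb D$, and real numbers $\kappa_\tau$ such that
$$\Bigl|\sum_\tau\kappa_\tau f(z^\tau)-\mathcal Lf\Bigr|\le\tfrac14\sup_{\mathbb D}|f|\qquad\text{for all $f$ holomorphic on }\mathbb D.\tag{7.2}$$
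Let $\kappa$ consist of these coefficients together with $\kappa_{\tau_0}=-1$.

By (2.3), (7.2) and Lemma 7.3,
$$I(\kappa)\le e^\beta Q-K_1Q+Q/4=-\tfrac34Q.$$
So $\kappa$ is lossy.

By Lemma 7.2 and Cauchy's estimate, $f\mapsto\Phi(1+f)$ is Lipschitz on $\{\|f\|_\infty\le3\omega_0/(4q)\}$ with constant $O(\mathcal N)$, uniformly in the measure. As $(b,h)\to(b_0,h_0)$, suitable multiples of the finitely many weights $w_\tau$ tend to $\Psi_{z^\tau}$. So after shrinking the neighbourhood, replacing each $\Psi_{z^\tau}$ by $w_\tau$ changes $\sum_{\tau\ne\tau_0}\kappa_\tau\Phi(\Psi_{z^\tau})$ by at most $\mathcal N/4$. The probe $\tau_0$ contributes $+\mathcal N$. Therefore
$$\sum_\tau\kappa_\tau\Phi(w_\tau)\ge\mathcal N+\mathcal L\mathcal G-\tfrac12\mathcal N\ge K_2\,(M\Gamma-c_1M).$$
For small $t$, Lemma 7.1 applies to $\mathcal M(d,t\kappa)$ and shows that the right-hand side has expectation at least $-o(1)$. Integrating (5.1), we conclude that $\kappa$ is favourable. ∎

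## 8. Proofs of the main results

We begin by showing that a colouring of small loss has a dominant colour. Let $\iota=e^{-d_1}/2$ and $L_0=q|\lambda|d_{\inf}\iota^2/17$.

**Lemma 8.1.** *Let $d\in[d_{\inf},d_1]$. W.h.p. every $\sigma$ whose two largest classes differ in size by less than $\iota n/8$ satisfies $L(\sigma)\ge L_0$.*

*Proof.* W.h.p. $G^*$ has at least $\iota n$ isolated vertices. One of the two largest classes contains at most half of them. Move all the others into this class, say $tn\ge\iota n/2$ vertices. No edge is affected, and $\|\rho_\sigma\|^2$ increases by at least $t^2-t\iota/4\ge\iota^2/8$. Now apply (2.1). ∎

*Proof of Theorem 1.2.* Let $d\in[d_{\inf},d_1]$. Since $\mu_\theta(\sigma)\le e^{-\theta nL(\sigma)}$, the colourings described in Lemma 8.1 have total mass at most $q^ne^{-\theta L_0n}$ w.h.p. For every other $\sigma$, the pair $(\theta\beta,\theta\gamma\rho_\sigma)$ is $\zeta$-polarised, where $\zeta$ depends only on $q$ and $\beta$. Take $b_1$ from Proposition 2.7 and set
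$$\theta_1=\max\{b_1/\beta,\;2\log q/L_0\}.$$

By Propositions 2.5 and 2.7, the set $\mathcal P_1$ of $\zeta$-polarised pairs with $b\ge b_1$ is blind. By Propositions 2.5, 2.6 and 2.8, the compact set
$$\mathcal P_2=\{(b,h):0\le b\le\theta_1\beta,\ |b-\beta|\ge\varepsilon\beta,\ \|h\|_\infty\le\theta_1qd_1\}$$
is covered by finitely many blind sets. So $\mathcal P_1\cup\mathcal P_2$ is blind. Let $\delta$ be the corresponding constant.

Now fix $d,\theta,\eta$ as in the theorem and put $b=\theta\beta$. The set $\mathcal H=\{h:(b,h)\in\mathcal P_1\cup\mathcal P_2,\ \|h\|_\infty\le\theta\gamma\}$ is compact. For each $h\in\mathcal H$ there is $c(h)>0$ such that $\nu_{b,h}(\mathfrak a>\eta)\le e^{-c(h)n}$ w.h.p. Furthermore, $\nu_{b,h'}\le e^{2n\|h-h'\|_\infty}\nu_{b,h}$. Passing to a finite cover, we find $c>0$ such that w.h.p.
$$\sup_{h\in\mathcal H}\nu_{b,h}(\mathfrak a>\eta)\le e^{-cn}.$$

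If $\theta\le\theta_1$, then $\theta\gamma\rho_\sigma\in\mathcal H$ for all $\sigma$. If $\theta>\theta_1$, then w.h.p. this holds for all $\sigma$ outside a set of $\mu_\theta$-mass at most $q^{-n}$. There are at most $(n+1)^q$ possible vectors $\rho_\sigma$. Hence Fact 2.1 shows that w.h.p.
$$\mu_\theta(\mathfrak a>\eta)\le q^{-n}+O(n^q)e^{-cn},$$
which proves the theorem after decreasing $c$. ∎

*Proof of Corollary 1.4.* Take $\delta\le1$ from Theorem 1.2 with $\varepsilon=1$. For every $\theta\ge2$ we have $\mu_\theta(L>2\log q/\theta)\le q^{-n}$. So for any fixed $\theta\ge2$ and $\eta>0$, w.h.p. some $\sigma$ satisfies both $L(\sigma)\le2\log q/\theta$ and $\mathfrak a(\sigma)\le\eta$. As $\delta$ depends on neither $\theta$ nor $\eta$, we may let $\theta\to\infty$ and $\eta\to0$ slowly. Finally, Lemma 8.1 shows that $L(\sigma^*)\ge L_0$ w.h.p. ∎

*Proof of Proposition 1.3.* Let $G=G(n,d/n)$. A single edge changes $\log Z(G)$ by at most $\beta$. Exposing the edges vertex by vertex, we obtain exponential concentration as in Lemma 5.1. So by Fact 1.1(2) there is $c>0$ with $\mathbb P[Z(G)>e^{-cn}]\le e^{-4cn}$ for large $n$. W.h.p. $\|\rho_{\sigma^*}\|^2=1/q+o(1)$, and therefore (2.1) gives
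$$\mathbb P[Z(G^*)\le e^{3cn}]\le o(1)+e^{o(n)}\,\mathbb E\bigl[Z(G)\mathbf 1\{Z(G)\le e^{3cn}\}\bigr]=o(1).$$
Using (2.1) again, we see that $\operatorname{Av}_\sigma\mathcal R(\sigma,G^*)=\Omega(e^{3cn})$ w.h.p.

On the other hand, for each $\sigma$,
$$\mathbb E[\mathcal R(\sigma,G^*)\mid\sigma^*]=\prod_{v<w}\Bigl(1+\frac{d\lambda^2s(\sigma_v,\sigma_w)s(\sigma^*_v,\sigma^*_w)}{n-d}\Bigr)\le\exp\Bigl(\frac{qd\lambda^2n}2\chi(\sigma^*,\sigma)+O(1)\Bigr).$$
By Fact 2.2, for small $\eta>0$ this is w.h.p. at most $e^{cn/2}$ for all $\sigma$ with $\mathfrak a(\sigma)\le\eta$. Markov's inequality now yields $\mu_1(\mathfrak a\le\eta)\le e^{-2cn}$ w.h.p.

Finally, by (2.1) there is a constant $C$ such that w.h.p. $|\log\mathcal R(\sigma,G^*)|\le Cn$ for all $\sigma$. Hence $\mu_\theta\le e^{2C|\theta-1|n}\mu_1$, and we may take $\varepsilon=\min\{1,c/(2C)\}$. ∎
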